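# Which Regular Languages Can String Kernels Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kontorovich, Cortes and Mohri showed that the kernel recording which subsequences occur in a string separates exactly the piecewise-testable languages. We solve the corresponding problem for the standard kernel that *counts* the occurrences of subsequences. A regular language is finitely linearly separable under this kernel if and only if its minimal automaton passes a polynomial-time test. The languages that pass, which we call bi-resolvable, include all piecewise-testable languages and have unbounded dot-depth. They are also exactly the regular languages definable by Boolean combinations of equations between subsequence counts. For every other regular language and every fixed order, there is a distribution on which no hyperplane of that order does noticeably better than guessing.

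We then show that this class is the limit of two general families of kernels. For polynomial kernels on padded strings, and for rational kernels over an open vocabulary, bi-resolvable languages admit inverse-polynomial margins. Every other regular language forces an exponentially small margin. Even with no condition on the margin, no rational kernel finitely separates all star-free languages.

*Key words:* finite automata, string kernels, rational kernels, margin theory, perceptrons, subword counts.

## 1 Motivation

Kontorovich, Cortes and Mohri [11] proposed to learn a language by embedding strings in a feature space and finding a separating hyperplane. Their features are the indicators of subsequences. They proved that the hyperplanes of finite support define exactly the piecewise-testable languages of Simon [19], and suggested studying other classes in the same way. The basic question for this approach is how far the usual sequence kernels reach into the regular languages.

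Several partial answers are known. Rational kernels [7] whose transducers take finitely many values separate only Boolean combinations of preimages of single strings [8]. Classes determined by finitely many predicates are separable with suitable features [10]. A universal kernel, defined by counting automata, separates all regular languages [12].

These results do not cover the subsequence kernel of Lodhi et al. [13], even without its gap penalty. Its features are unbounded counts, and its hyperplanes define many non-regular languages. Equations between such counts have been studied as *subword conditions* [18] and as *planar languages* [6]. Counts truncated at a threshold give the piecewise-testable languages, and counts modulo a prime $p$ give the languages of $p$-groups [9]. To our knowledge, no such characterization has been published for the counts themselves.

This paper gives one. A language is piecewise testable exactly when the minimal automata of the language and of its reversal have only one-state strongly connected components. We show that the right condition for counts is that all these components be *resolvable*, meaning that their states can be told apart by a cascade of counters. We also show that polynomial and rational kernels cannot go beyond this class with a useful margin, once the input may contain irrelevant symbols. As in [11], all hyperplanes have finite support.

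The refinement procedure defining resolvability is not itself new. It is a characteristic-zero form of the closure algorithm of Margolis, Sapir and Weil [15], and cascades of integer counters underlie the characterization of the programming language C-RASP by Yang et al. [21]. Our margin bound uses the doubling scheme that Beigel [3] introduced for the function ODD-MAX-BIT.

Section 2 contains the definitions. Section 3 proves that bi-resolvable languages are separable. Section 4 proves the converse and derives the learning guarantees. Section 5 treats polynomial and rational kernels, and Section 6 gives the decision procedure.

## 2 Preliminaries

### 2.1 Counting Polynomials

Let $\Sigma$ be a finite alphabet, and let $[\![\cdot]\!]$ denote a 0-1 truth value. We write $\binom xu$ for the number of occurrences of $u$ as a subsequence of $x$. The *counting kernel* is $K(x,y)=\sum_u\binom xu\binom yu$, and $K_d$ is the same sum restricted to $|u|\le d$.

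A *counting polynomial* of order at most $d$ is a function $f(x)=\sum_{|u|\le d}w_u\binom xu$ with real coefficients. A language is *finitely linearly separable under $K$* if it equals $\{x:f(x)>0\}$ for some counting polynomial $f$.

Let $\mathcal P$ be the set of counting polynomials with rational coefficients. It is closed under products, as one sees by classifying pairs of occurrences by their union [14, Chapter 6]. For each letter $a$,

$$\binom{yz}{u}=\sum_{u=u'u''}\binom y{u'}\binom z{u''},\qquad \sum_{x=yaz}\binom yu\binom zv=\binom x{uav}.\tag{1}$$

These facts give the following *summation rule*. If $G(x_0,\dots,x_k)$ is a rational polynomial in finitely many values $f(x_i\cdots x_j)$ with $f\in\mathcal P$, then

$$x\mapsto\sum_{x=x_0\cdots x_k}G(x_0,\dots,x_k)\quad\text{belongs to }\mathcal P.\tag{2}$$

The same holds if some factors are prescribed letters. To see this, expand $G$ into products of functions of single factors and apply the second identity repeatedly. An unmarked cut either ends the string or can be marked by the letter following it.

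A subset of $\Sigma^*$ is *closed* if it is the zero set of some $f\in\mathcal P$, and *open* if its complement is closed. Both families are stable under finite unions and intersections. Applying (2) to products of squares shows that a concatenation of open sets is open. A set is *constructible* if it is a finite Boolean combination of closed sets.

A map $F$ with finite range is *constructible* if its fibers are. It is *polynomial on* $X\subseteq\Sigma^*$ if each indicator $[\![F(x)=c]\!]$ agrees on $X$ with an element of $\mathcal P$. Both properties pass to any function of finitely many such maps. Every map is polynomial on $\Sigma^{\le m}$, since the matrix $\binom xu$ is unitriangular when strings are ordered by length.

### 2.2 Resolvable Languages

Let $L$ be regular. We write $qx$ for the state reached from $q$ on input $x$ in its minimal complete deterministic automaton. A *component* is a strongly connected component $C$, together with the transitions inside it.

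Given an equivalence relation on $C$, a *potential* is a function $h:C\to\mathbb R$ whose increment $h(qa)-h(q)$ along a transition of $C$ depends only on $a$ and the class of $q$. Potentials are the solutions of a rational linear system, so they have a rational basis.

Let $\sim_0$ have a single class. Put $q\sim_{i+1}q'$ if $q\sim_iq'$ and $h(q)=h(q')$ for every potential $h$ of $\sim_i$. The sequence stabilizes at a relation $\sim$, all of whose potentials are constant on its classes.

**Definition 1** *A component is* resolvable *if $\sim$ is equality. A regular language is* resolvable *if all components of its minimal automaton are. It is* bi-resolvable *if both it and its reversal are resolvable.*

For two transitions $q\to qa$ and $q'\to q'a$ of $C$,

$$q\sim_iq'\iff qa\sim_iq'a.\tag{3}$$

Indeed, by induction either side at stage $i+1$ implies $q\sim_iq'$. Every potential of $\sim_i$ then has the same increment on both transitions. In particular, letters act injectively inside a resolvable component.

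Let $\eta:\Sigma^*\to M$ be the morphism onto the transition monoid. We use Green's relations $\mathcal R,\mathcal L,\mathcal J$, and write $s\le_{\mathcal J}t$ for $s\in MtM$. An element $s$ is *regular* if $s\bar ss=s$ for some $\bar s$. We need three standard facts about finite monoids [17]:

- If $st\,\mathcal J\,s$ then $st\,\mathcal R\,s$, and if $ts\,\mathcal J\,s$ then $ts\,\mathcal L\,s$.
- An element $\mathcal J$-equivalent to an idempotent is regular.
- A regular element is $\mathcal R$-equivalent to an idempotent.

**Lemma 1 (Idempotents)** *If $L$ is resolvable, then $\mathcal R$-equivalent idempotents of $M$ are equal. If $L$ is bi-resolvable, so are $\mathcal L$-equivalent idempotents.*

**Proof.** Let $e,e'$ be idempotents with $ee'=e'$ and $e'e=e$. For any state $q$, the states $qe$ and $qe'$ lie in one component, and $e$ maps both to $qe$. Injectivity gives $qe=qe'$. For the second assertion, apply this to the reversal, whose monoid is the opposite of $M$. □

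## 3 Linear Separability of Bi-Resolvable Languages

Throughout this section we assume the following, which holds for bi-resolvable languages by Lemma 1.

> **(H)** $L$ is resolvable, and $\mathcal L$-equivalent idempotents of $M$ are equal.

We will prove that $\eta$ is constructible. Polynomials can follow a run while it stays in one component. The difficulty is that they cannot directly locate the positions where it changes component.

For $s,t\in M$, define

$$P(s)=\{y:s\eta(y)\,\mathcal R\,s\},\qquad S(t)=\{z:\eta(z)t\,\mathcal L\,t\}.$$

The first set is prefix-closed, the second is suffix-closed, and both contain the empty string $\epsilon$.

**Lemma 2 (Tracking)** *Let $s,t\in M$ be regular. Then $y\mapsto s\eta(y)$ is polynomial on $P(s)$, and $z\mapsto\eta(z)t$ is polynomial on $S(t)$. Both sets are closed.*

**Proof.** Fix a state $p$ in a component $C$. We show by induction that the $\sim_i$-class of $py$ is polynomial on $\{y:py\in C\}$. For a rational potential $h$ of $\sim_i$,

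$$h(py)=h(p)+\sum_{y=y'ay''}\bigl(h(py'a)-h(py')\bigr).$$

Each term depends only on $a$ and the class of $py'$. By (2), $h(py)$ agrees with an element of $\mathcal P$. By interpolation, so does the indicator of each of its finitely many values. A basis of potentials then determines the next class. Since $C$ is resolvable, $py$ itself is polynomial.

By (3), increments are also determined by the letter and the class of the target. The same argument therefore applies backwards: on the labels of paths in $C$ ending at $p$, the starting state is unique and polynomial.

If $y\in P(s)$, the run on $y$ from each state $qs$ stays in its component. Hence $s\eta(y)$ is polynomial on $P(s)$.

Now choose an idempotent $e\,\mathcal R\,t$. Let $z\in S(t)$ and $c=\eta(z)$. There is $v\in M$ with $vct=t$, hence $vce=e$. The element $evc$ is then an idempotent $\mathcal R$-equivalent to $e$, so it equals $e$. Thus $g=ev$ satisfies $gc=e$ and $eg=g$. For each state $q$, the string $z$ labels a path from $qg$ to $qe$ within one component. By backward tracking, $g$ is determined by $z$ and is polynomial on $S(t)$.

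It remains to see that $g$ determines $ct$. If $gc=gc'=e$, then $cg\,c'g=cg$ and $c'g\,cg=c'g$. So $cg$ and $c'g$ are $\mathcal L$-equivalent idempotents, and are equal by (H). Multiplying on the right by $ct$ gives $ct=c't$.

Finally, let $f_a\in\mathcal P$ agree with $[\![ya\notin P(s)]\!]$ on $P(s)$. The sum $\sum_{x=yaz}f_a(y)^2$ over all positions of $x$ vanishes if $x\in P(s)$. Otherwise the first exit from $P(s)$ contributes 1. So $P(s)$ is closed, and symmetrically so is $S(t)$. □

**Lemma 3 (Gluing)** *Let $P$ be prefix-closed and $S$ suffix-closed, both containing $\epsilon$.*

*(a) If $P$ and $S$ are closed, so is $PS$.*

*(b) If $s\eta(y)$ is polynomial on $P$ and $\eta(z)t$ is polynomial on $S$, then $s\eta(x)t$ is polynomial on $PS$.*

**Proof.** (a) A string lies outside $PS$ exactly when it can be written $yaz$ with $a\in\Sigma$, $ya\notin P$ and $az\notin S$. This condition is open by (2).

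(b) Fix $c\in M$. For $m\in M$, choose $f_m,g_m\in\mathcal P$ with $f_m(y)=[\![s\eta(y)=m]\!]$ on $P$ and $g_m(z)=[\![m\eta(z)t=c]\!]$ on $S$. Put

$$F(x)=g_s(x)+\sum_{x=yaz}\ \sum_{m\in M}f_m(y)\bigl(g_{m\eta(a)}(z)-g_m(az)\bigr).\tag{4}$$

Then $F\in\mathcal P$. Let $x=x'x''$ with $x'\in P$ and $x''\in S$. At a position in $x''$, both $az$ and $z$ lie in $S$, so every difference vanishes. At a position in $x'$, the inner sum is $g_{s\eta(ya)}(z)-g_{s\eta(y)}(az)$. Thus (4) telescopes to $g_{s\eta(x')}(x'')=[\![s\eta(x)t=c]\!]$. □

The next lemma lets us read information from one factorization of a string, provided we do not need to choose which one.

**Lemma 4 (Selection)** *Let $O_0,\dots,O_k$ be open and let $\tau$ be a constructible map. There is a constructible map that assigns to each $x\in O_0\cdots O_k$ the array $(\tau(x_i\cdots x_j))_{i\le j}$ of some factorization $x=x_0\cdots x_k$ with $x_i\in O_i$.*

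**Proof.** Take a finite family $\mathcal U$ of open sets, containing the $O_i$, whose membership tests determine $\tau$. The *type* of a factorization is the set of triples $(i,j,U)$ with $U\in\mathcal U$ and $x_i\cdots x_j\in U$.

For a set $\Theta$ of triples, let $U_\Theta$ consist of the strings having a factorization whose type contains $\Theta$. This set is open, by (2) applied to a product of squares.

Given $x\in O_0\cdots O_k$, choose by a fixed rule a maximal $\Theta$ that contains all $(i,i,O_i)$ and satisfies $x\in U_\Theta$. This choice is constructible. By maximality, $\Theta$ is the exact type of a factorization of $x$, so it determines the required array. □

Define the *level* $\ell(x)$ as the number of idempotents $e\le_{\mathcal J}\eta(x)$. A factor of $x$ has level at least $\ell(x)$. For an idempotent $e$,

$$\{x:e\le_{\mathcal J}\eta(x)\}=\bigcup_{s\,\mathcal J\,e}P(s).$$

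For the inclusion from left to right, write $e=u\eta(x)v$ and take $s=eu$. The other inclusion is immediate. By Lemma 2, each set $\{x:\ell(x)\ge r\}$ is therefore closed.

By Ramsey's theorem, there is $N\ge2$ such that any sequence of $N$ elements of $M$ has a nonempty consecutive block with idempotent product. Put

$$Y_r=\{x:\ell(x)\ge r\}\cup\Sigma^{\le1},\qquad V_r=\{x\ne\epsilon:\ell(x)\le r\},\qquad H_r=\{w\in V_r^N:\ell(w)\ge r\}.$$

The set $Y_r$ is closed and contains all factors of its members. The set $V_r$ is open, and $H_r$ is constructible.

**Lemma 5 (Absorption)** *If $w\in H_r$, then $\eta(w)$ is regular. If in addition $\ell(uwv)\ge r$, then $u\in S(\eta(w))$ and $v\in P(\eta(w))$. On $H_r$, the map $\eta$ agrees with a constructible map.*

**Proof.** The string $w$ has a factor of level at most $r$ whose image is an idempotent $e$. Suppose $\ell(uwv)\ge r$. The idempotents below $\eta(uwv)$ are among those below $e$, and by counting the two sets coincide. Hence

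$$e\le_{\mathcal J}\eta(uwv)\le_{\mathcal J}\eta(w)\le_{\mathcal J}e.$$

This gives the assertions about $u$ and $v$. Taking $u=v=\epsilon$ gives regularity.

Let $\theta(w)$ be the partial map $s\mapsto s\eta(w)$, defined for regular $s$ with $w\in P(s)$. It is constructible by Lemma 2. We show that it determines $\eta(w)$ when that element is regular.

Let $c=\eta(w)$ and $c'=\eta(w')$ be regular, with $\theta(w)=\theta(w')$. Choose idempotents $e\,\mathcal R\,c$ and $e'\,\mathcal R\,c'$. From $ec=c$ we get $ec'=c$, and likewise $e'c=c'$. Then $ee'c=c$, so $ee'e=e$. Symmetrically, $e'ee'=e'$. Thus $e'e$ is an idempotent that is $\mathcal L$-equivalent to $e$ and $\mathcal R$-equivalent to $e'$. It follows that $e=e'$, and $c=ec'=c'$. □

**Theorem 1 (Constructibility)** *Under (H), the map $\eta$ is constructible.*

**Proof.** For regular $s,t$, let

$$X_{r,m}(s,t)=P(s)\,Y_r^m\,S(t).$$

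This set is closed, by repeated use of Lemma 3(a). We prove that, for all regular $s$ and $t$, the map $x\mapsto s\eta(x)t$ agrees on $X_{r,m}(s,t)$ with a constructible map. The theorem follows because $X_{0,1}(1,1)=\Sigma^*$.

We use downward induction on $r$ and, for fixed $r$, upward induction on $m$. If $r>|M|$ or $m=0$, then $Y_r^m=\Sigma^{\le m}$. In that case apply Lemma 3(b) first to $P(s)$ and $\Sigma^{\le m}$, and then to their product and $S(t)$.

For the induction step, consider the open set

$$O=\overline{P(s)}\;(V_r^N)^m\;\overline{S(t)},$$

where a bar denotes complement. It suffices to treat strings outside $O$ and inside $O$ separately.

*Strings outside $O$.* We show that these lie in $X_{r+1,2mN+1}(s,t)$, where the induction hypothesis applies. This is clear if $x\in P(s)\Sigma^{\le1}S(t)$. Otherwise, the shortest prefix of $x$ outside $P(s)$ and the shortest suffix outside $S(t)$ are disjoint. The string $y$ between them is not in $V_r^{mN}$.

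Repeatedly cut from $y$ its shortest prefix in $V_r$. Any string with a factor in $V_r$ is itself in $V_r$, so there are fewer than $mN$ cuts. Each piece is a string of $Y_{r+1}$ followed by a letter, and the remainder is in $Y_{r+1}$. Hence $y\in Y_{r+1}^{2mN-1}$. Adding the two letters adjacent to $y$ proves the claim.

*Strings in $O\cap X_{r,m}(s,t)$.* Take any factorizations witnessing the two memberships:

$$x=x_0\,w_1\cdots w_m\,x_{m+1}=y\,y_1\cdots y_m\,z,\qquad w_i\in V_r^N,\quad y_j\in Y_r.$$

Since $y\in P(s)$ and $x_0\notin P(s)$, the prefix $x_0$ is longer than $y$. Similarly, $x_{m+1}$ is longer than $z$. There are only $m-1$ cuts between the $y_j$, so some $w_i$ lies within a single $y_j$. As $|w_i|\ge2$, we have $\ell(y_j)\ge r$, and hence $w_i\in H_r$.

Write $x=x'w_ix''$ and $c=\eta(w_i)$. By Lemma 5, $c$ is regular, and the parts of $y_j$ to the left and right of $w_i$ lie in $S(c)$ and $P(c)$. Therefore

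$$w_i\in H_r,\qquad x'\in X_{r,m-1}(s,c),\qquad x''\in X_{r,m-1}(c,t).\tag{5}$$

Thus *every* factorization witnessing $x\in O$ has an index $i$ satisfying (5).

By Lemma 5 and the induction hypothesis, a single constructible map $\tau$ records:

- membership in $H_r$, and the value of $\eta$ there;
- for all regular $s',t'$, membership in $X_{r,m-1}(s',t')$, and the value of $s'\eta(\cdot)t'$ there.

Apply Lemma 4 to $\tau$ and the $m+2$ open factors of $O$. The resulting array identifies an index satisfying (5). It also gives $c$, $s\eta(x')c$ and $c\eta(x'')t$. Choosing $\bar c$ with $c\bar cc=c$, we recover

$$s\eta(x)t=\bigl(s\eta(x')c\bigr)\,\bar c\,\bigl(c\eta(x'')t\bigr).\qquad\square$$

As in [11], a decision list now yields a hyperplane. Here its weights are themselves polynomials.

**Corollary 1** *Under (H), $L=\{x:f(x)>0\}$ for a counting polynomial $f$ that has integer coefficients and no zeros.*

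**Proof.** By Theorem 1, there are integer counting polynomials $f_1,\dots,f_k$ such that membership in $L$ depends only on $Z(x)=\{i:f_i(x)\ne0\}$. Let $\sigma_Z=\pm1$ be the label associated with $Z$, chosen arbitrarily if $Z$ never occurs.

Start with $f=0$. Go through all subsets $Z$ in order of increasing size, replacing $f$ by

$$f+\sigma_Z(1+f^2)\prod_{i\in Z}f_i^2.$$

At step $Z(x)$ the added term exceeds $|f(x)|$ in absolute value, so it sets the sign to $\sigma_{Z(x)}$. All later terms vanish at $x$. □

## 4 Learning with the Counting Kernel

We next prove the converse. The main lemma allows weights that depend on positions, which will be needed in Section 5.

A *placed string* is a finite partial map from $\mathbb Q$ to $\Sigma$. It is a *placement* of the string obtained by reading it from left to right. A function of placed strings has *order at most $d$* if

$$f(x)=\sum_{y\subseteq x,\ |y|\le d}c_y\tag{6}$$

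for some real coefficients $c_y$. Counting polynomials are the case where $c_y$ depends only on the string read. No term can meet $d+1$ disjoint blocks of positions, which gives the following property.

> **(D)** Given $d+1$ disjoint blocks of a placed string, the alternating sum of $f$ over all ways of deleting some of these blocks is zero.

Let $C$ be a component. By (3), its quotient $\bar C$ by $\sim$ is a deterministic labeled graph. Let $C(p,q)$ be the set of labels of paths from $p$ to $q$ in $C$. Let $\bar C(p,q)$ be the corresponding set for their classes in $\bar C$.

**Lemma 6 (Density)** *A function of order at most $d$ that vanishes on all placements of strings in $C(p,q)$ vanishes on all placements of strings in $\bar C(p,q)$.*

**Proof.** We use induction on $d$. The case $d=0$ holds because $C(p,q)$ is nonempty.

*Step 1: the placement does not matter.* Take a placement of $yaz\in\bar C(p,q)$, and move the letter $a$ to another position between $y$ and $z$. With these two positions fixed, the change in $f$ is a function of order at most $d-1$ of the placed strings on their left and right.

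Lift the transition of $\bar C$ reading this letter to a transition $r\to ra$ of $C$. The change vanishes on placements of $C(p,r)\times C(ra,q)$. An open ray of $\mathbb Q$ is order-isomorphic to $\mathbb Q$, so we can apply the induction hypothesis on the left and then on the right. The change therefore vanishes on $\bar C(p,r)\times\bar C(ra,q)$.

Such moves connect any two placements of a string. Hence $f$ induces a function $F$ on $\bar C(p,q)$. By (D), $F$ has the *pumping property*: if $g$ labels a loop of $\bar C$ at the vertex reached by $y$, then $F(yg^nz)$ is a polynomial in $n\ge0$.

*Step 2: additive functions.* Put $B=C(p,p)$ and $\bar B=\bar C(p,p)$. Suppose that $\chi:\bar B\to\mathbb R$ satisfies $\chi(gg')=\chi(g)+\chi(g')$, has the pumping property, and vanishes on $B$. We show that $\chi=0$.

For each vertex $\rho$ of $\bar C$, choose a path $y_\rho$ from the class of $p$ to $\rho$ and a return path $z_\rho$. Take both empty when $\rho$ is the class of $p$. If $yz\in\bar B$ visits $\rho$ after $y$, then for $n\ge1$,

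$$\chi\bigl(y(z_\rho y_\rho)^nz\bigr)=\chi(yz_\rho)+(n-1)\chi(y_\rho z_\rho)+\chi(y_\rho z).$$

By the pumping property this also holds for $n=0$. Taking $z=az_{\rho a}$ shows that

$$c(\rho,a)=\chi(yaz_{\rho a})-\chi(yz_\rho)$$

does not depend on $y$. So $\chi$ is the sum of the edge weights $c$ along a loop.

These weights sum to zero along every string of $B$. Hence the weight $h(r)$ of a path in $C$ from $p$ to $r$ depends only on $r$, as one sees by appending a fixed return path. The function $h$ is a potential of $\sim$, so it is constant on classes. Then $c(\rho,a)=h(\rho a)-h(\rho)$, and $\chi=0$.

*Step 3: higher differences.* Fix $z\in C(p,q)$, and extend $F$ linearly to formal combinations of strings. For $g_1,\dots,g_k\in\bar B$, put

$$\Phi_k(g_1,\dots,g_k)=F\bigl((g_1-1)\cdots(g_k-1)z\bigr).$$

By (D), $\Phi_{d+1}=0$. Suppose $\Phi_{k+1}=0$ with $k\ge1$. The identity

$$gg'-1=(g-1)+(g'-1)+(g-1)(g'-1)\tag{7}$$

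shows that $\Phi_k$ is additive in each argument. It has the pumping property in each argument and vanishes when all arguments lie in $B$. Applying Step 2 to one argument at a time gives $\Phi_k=0$.

Thus $\Phi_1=0$, so $F(gz)=F(z)=0$ for all $g\in\bar B$. Finally, let $y\in\bar C(p,q)$ and $z'\in C(q,p)$. The polynomial $F(y(z'z)^n)$ vanishes for $n\ge1$, and hence $F(y)=0$. □

Suppose now that $L$ is not resolvable. Choose distinct states $p\sim q$ in a component $C$, and put $B=C(p,p)$. Choose $v\in C(p,q)$, a string $u$ leading from the initial state to $p$, and a string $t$ distinguishing $p$ from $q$. Then

$$\text{for every }b\in B,\text{ exactly one of }ubt,\ ubvt\text{ lies in }L.\tag{8}$$

On the other hand, $v\in\bar C(p,p)$. Fix $d$ and a placement $\hat v$ of $v$. By Lemma 6 and linear duality, there are finitely many placements $\hat b_j$ of strings in $B$, and reals $\lambda_j$, such that

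$$f(\hat v)=\sum_j\lambda_jf(\hat b_j)\quad\text{for all }f\text{ of order at most }d.\tag{9}$$

Taking $f=1$ gives $\sum_j\lambda_j=1$.

**Theorem 2 (No weak separation)** *Let $L$ be regular and not bi-resolvable. For all $d,k\ge1$ and $\delta>0$, there is a finitely supported distribution on $\Sigma^*$ with the following property. Every Boolean function of $k$ tests $[\![f_i>0]\!]$, where the $f_i$ are counting polynomials of order at most $d$, has error at least $\frac12-\delta$ for $L$.*

**Proof.** Reversal preserves order, so we may assume that $L$ is not resolvable. Let $\mu(x)=\sum_{|y|\le d}\binom xy\,y$, in the algebra of noncommutative polynomials truncated above degree $d$. By (1), $\mu$ is multiplicative.

Let $I$ be the span of the elements $\mu(b)-1$ with $b\in B$. It is closed under products by (7), and $I^{d+1}=0$. By (9), it contains $\nu=\mu(v)-1$.

Choose a finite list of strings $b\in B$ whose elements $\mu(b)-1$ span $I$. Repeat it $d$ times to obtain $b_1,\dots,b_R$. For $e\in\mathbb N^R$, let $\beta^e=\prod_i(\mu(b_i)-1)^{e_i}$, with the factors in order. Because of the repetition, the $\beta^e$ with $|e|=j$ span $I^j$ for $1\le j\le d$.

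Draw $n$ uniformly from $\{1,\dots,T\}^R$ and put $b=b_1^{n_1}\cdots b_R^{n_R}$. Output $ubt$ or $ubvt$ with equal probability. By (8) and a union bound, it suffices to show that a single test $[\![f>0]\!]$ distinguishes these two strings with probability tending to zero as $T\to\infty$, uniformly in $f$.

Write $f(uxt)=\Lambda(\mu(x))$ with $\Lambda$ linear. In multi-index notation,

$$f(ubt)=\sum_{|e|\le d}\Lambda(\beta^e)\binom ne,\qquad f(ubvt)-f(ubt)=\sum_{|e|<d}\Lambda(\beta^e\nu)\binom ne.$$

If all $\Lambda(\beta^e)$ vanish, both values of $f$ are zero. Otherwise rescale so that $\max_e|\Lambda(\beta^e)|T^{|e|}=1$. Since $\beta^e\nu\in I^{|e|+1}$, the second sum is $O(1/T)$. The first is $G(n/T)+O(1/T)$, where

$$G(\xi)=\sum_e\Lambda(\beta^e)T^{|e|}\xi^e/e!.$$

The implied constants do not depend on $f$. So the test distinguishes the two strings only if $|G(n/T)|=O(1/T)$.

The polynomial $G$ belongs to a fixed compact set of nonzero polynomials. If the probability did not tend to zero uniformly, there would be a sequence with $T\to\infty$ and $G\to G_\infty\ne0$ along which it stays above some $\alpha>0$. Then $\{\xi\in[0,1]^R:|G_\infty(\xi)|\le\varepsilon\}$ would have volume at least $\alpha$ for every $\varepsilon>0$. This is impossible, since the zero set of $G_\infty$ has volume zero. □

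**Theorem 3 (Characterization)** *For a regular language $L$, the following are equivalent:*

1. *$L$ is finitely linearly separable under the counting kernel.*
2. *$L$ is a finite Boolean combination of such separable languages, regular or not.*
3. *$L$ is a finite Boolean combination of integer linear equations in subsequence counts.*
4. *$L$ is bi-resolvable.*
5. *$L$ satisfies (H).*

**Proof.** Lemma 1 gives $4\Rightarrow5$. Theorem 1 gives $5\Rightarrow3$, and the proof of Corollary 1 gives $3\Rightarrow1$. The implication $1\Rightarrow2$ is trivial, and Theorem 2 gives $2\Rightarrow4$. □

This settles learning with the counting kernel. For bi-resolvable $L$, let $w$ and $d$ be the weight vector and order from Corollary 1. The margin is at least $1/\|w\|$, and strings of length at most $n$ have norm at most $(n+1)^d$ under $K_d$. That kernel is computable with $O(d|x||y|)$ arithmetic operations [13].

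Consider any distribution on such strings. By the margin bound of [2], as stated in [11, Theorem 3], with probability $1-\delta$ the support vector machine trained on $m$ examples has error

$$O\!\left(\frac{\|w\|^2(n+1)^{2d}\log^2m+\log(1/\delta)}{m}\right).$$

For any other regular language and any $d$, Theorem 2 gives a distribution on which no amount of data helps.

## 5 Polynomial and Rational Kernels

For a real function $f$ on a finite set, define the *relative margin*

$$\gamma(f)=\frac{\min|f|}{\max|f|},$$

with $\gamma(0)=0$. If $f=\langle w,\psi(\cdot)\rangle$ separates the data with margin $\rho$ in a ball of radius $R$ about the origin, then $\rho/R\le\gamma(f)$. An upper bound on $\gamma(f)$ thus applies to every feature representation of $f$.

### 5.1 Polynomial Kernels

Let $\Sigma_\circ=\Sigma\cup\{\circ\}$, where $\circ$ is a blank. Let $L^\circ$ consist of the strings that belong to $L$ once their blanks are erased.

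A string in $\Sigma_\circ^n$ is a placed string on $n$ positions. The functions (6) are then exactly the sums of functions of at most $d$ positions each. These are the perceptrons of order $d$ [16], or equivalently the hyperplanes of the degree-$d$ polynomial kernel on one-hot encodings.

**Lemma 7 (Doubling)** *Let $L$ be non-resolvable, with $B$ and $v$ as in (8). For every $d$ there is $W$ such that no function $f$ of order at most $d$ on $\Sigma_\circ^W$ satisfies all of the following:*

- *$f(\circ^W)=1$;*
- *$|f|\le2$ on all placements of strings in $B$;*
- *$f\le0$ on all placements of $v$.*

**Proof.** Suppose that such an $f_W$ exists for every $W$. The three conditions survive restriction to a subset of positions, with the other positions left blank.

Color each set of $j$ positions by the rounded values of the function on the strings of $B\cap\Sigma^j$ placed there. Applying Ramsey's theorem for each $j\le W$ in a sufficiently large window, we may assume that the values of $f_W$ on two placements of the same $b\in B$ differ by at most $1/W$. Along a subsequence, these values converge for every $b\in B$ to some $F(b)\in[-2,2]$.

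By (D), the sequence $F(b^i)$ is a polynomial in $i\ge0$. It is bounded, so $F(b)=F(\epsilon)=1$. Identity (9) involves finitely many positions, which we may identify with the first positions of the window. It gives $f_W(\hat v)\to\sum_j\lambda_j=1$, contradicting the third condition. □

**Theorem 4 (Margin dichotomy)** *Let $L$ be regular.*

*(a) If $L$ is bi-resolvable, there is $d$ such that $L^\circ\cap\Sigma_\circ^n$ has a separator of order at most $d$ with relative margin $\Omega(n^{-d})$. Its coefficients depend neither on $n$ nor on positions.*

*(b) Otherwise, for every $d$ there is $c>0$ such that, for all large $n$, every separator of order at most $d$ has relative margin at most $2^{-cn}$.*

**Proof.** Part (a) follows from Corollary 1.

For (b), we may assume after reversal that $L$ is not resolvable. Put $u$ at the start and $t$ at the end of the input. Between them, mark off $k=\lfloor(n-|ut|)/W\rfloor$ windows of length $W$. Let $x_0$ be blank everywhere between $u$ and $t$. If $f(x_0)=0$, there is nothing to prove.

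Suppose that $f(x_i)\ne0$, where $x_i$ has placements of strings of $B$ in its first $i$ windows and blanks in the others. Regard $f/f(x_i)$ as a function of the next window. It equals 1 on the blank window, and by (8) it is at most zero on placements of $v$. Lemma 7 therefore supplies $x_{i+1}$ with $|f(x_{i+1})|>2|f(x_i)|$. Hence $\gamma(f)\le2^{-k}$. □

In (a) there are $O(n^d)$ bounded coefficients, so the geometric margin under the polynomial kernel is inverse-polynomial as well.

### 5.2 Rational Kernels

A weighted transducer $T$ is a finite automaton whose transitions carry an input label, an output label and a real weight. The value $T(x,y)$ is the total weight of the accepting paths labeled $(x,y)$. As usual, we assume that transitions labeled $(\epsilon,\epsilon)$ have been removed.

A *$T$-hyperplane* is a finite sum $f=\sum_iw_iT(\cdot,y_i)$. This covers finitely supported weight vectors for the kernel $T\circ T^{-1}$, and also finite support vector expansions for any rational kernel.

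Each regular language has a rational kernel built from its own automaton. A meaningful comparison must therefore fix the kernel before the target. We do so over an open vocabulary, as in text classification.

Let $\Gamma=\{0,1\}^*\#$ be the set of *tokens*. A *text* is an element of $\Gamma^*$, viewed as a string over $\{0,1,\#\}$. A *lexicon* is a map $\kappa:\Gamma\to\Sigma\cup\{\epsilon\}$ that erases all but finitely many tokens. We extend it to a morphism on texts.

**Lemma 8 (Averaging)** *For every $T$ and $\Sigma$, there are a lexicon $\kappa$ and finitely supported distributions $\pi_a$ on tokens, for $a\in\Sigma_\circ$, with two properties.*

*(a) The lexicon maps the support of $\pi_a$ to $a$ for $a\in\Sigma$, and erases the support of $\pi_\circ$.*

*(b) For every $T$-hyperplane $f$ there is $d$ such that, for all $n$, the function*

$$g(a_1\cdots a_n)=\mathbb E\,f(z_1\cdots z_n),\qquad z_i\sim\pi_{a_i}\text{ independently},$$

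*has order at most $d$ on $\Sigma_\circ^n$.*

**Proof.** For an input symbol $c$, let $N_c$ be the matrix of weights of the transitions labeled $(c,\epsilon)$. Extend this multiplicatively to matrices $N_z$ for strings $z$.

Tverberg's theorem [20] states that any $(k-1)(D+1)+1$ points in $\mathbb R^D$, with repetitions allowed, can be partitioned into $k$ parts whose convex hulls meet. Apply it to the matrices of sufficiently many distinct tokens, with $k=|\Sigma_\circ|$. We obtain distributions $\pi_a$ with disjoint finite supports such that $\mathbb E_{z\sim\pi_a}N_z$ does not depend on $a$. Define $\kappa$ by (a), erasing all remaining tokens.

For fixed $y$, compute $T(\cdot,y)$ with a weighted automaton that stores a state of $T$ and the number of symbols of $y$ already produced. Transitions with empty input strictly increase this number. After they are eliminated, each symbol $c$ acts by a block upper triangular matrix whose diagonal blocks all equal $N_c$. Taking direct sums gives a representation $f(x)=\alpha A_x\beta$ of the same form, with, say, $d+1$ diagonal blocks.

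It follows that $\mathbb E_{z\sim\pi_a}A_z=E+R_a$, where $E$ is block diagonal and independent of $a$, and $R_a$ is strictly block upper triangular. By independence,

$$g(a_1\cdots a_n)=\alpha(E+R_{a_1})\cdots(E+R_{a_n})\beta.$$

In the expansion, every term containing more than $d$ factors $R_{a_i}$ vanishes. □

**Theorem 5 (Optimality among rational kernels)** *There is a transducer $T_*$ such that the following hold for every regular language $L$. Margins are measured on texts of length at most $n$.*

*(a) If $L$ is bi-resolvable, then for every lexicon $\kappa$, some $T_*$-hyperplane separates $\kappa^{-1}(L)$ from the other texts with relative margin $n^{-O(1)}$.*

*(b) Otherwise, for every transducer $T$ there is a lexicon $\kappa$ such that every $T$-hyperplane separating $\kappa^{-1}(L)$ from the other texts has relative margin $2^{-\Omega(n)}$.*

**Proof.** (a) Let $T_*$ copy or delete each token with weight 1. It counts subsequences of tokens, as in the word-sequence kernel [5]. Each function $\binom{\kappa(x)}u$ is a finite sum of its features, so Corollary 1 applies.

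(b) Take $\kappa$ and $g$ from Lemma 8. Each value of $g$ on $\Sigma_\circ^m$ averages values of $f$ on texts of length $O(m)$ that all have the same label. So $g$ separates $L^\circ$, and its relative margin is at least that of $f$ on texts of this length. Theorem 4(b) gives the bound. □

**Corollary 2** *For every transducer $T$, some star-free language over $\{0,1,\#\}$ is separated by no $T$-hyperplane.*

**Proof.** Let $L\subseteq\{a,b\}^*$ consist of the strings without the factor $aa$, and take $\kappa$ from Lemma 8. The language $\kappa^{-1}(L)$ is first-order definable, hence star-free. A separating $T$-hyperplane would give separators of bounded order for $L^\circ$.

Consider the inputs $ay_1ay_2\cdots ay_ma$ with $y_i\in\{b,\circ\}^{4m^2}$. Such an input lies in $L^\circ$ exactly when every $y_i$ contains $b$. The one-in-a-box theorem of Minsky and Papert [16] states that this predicate requires order at least $m$. Since $m$ is arbitrary, this is a contradiction. □

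## 6 Efficient Decision Procedure

The minimal automaton of the reversal can be exponentially larger than that of $L$. Condition (H) lets us avoid constructing it.

A *fork* consists of states $r$ and $p\ne q$, and strings $u,v$ that both fix $p$ and $q$, such that $ru=p$ and $rv=q$. Patterns of this kind also occur in the theory of quantum automata [1].

**Theorem 6** *A regular language is bi-resolvable if and only if it is resolvable and its minimal automaton has no fork. This can be decided in polynomial time from any deterministic automaton for the language.*

**Proof.** By Theorem 3, it suffices for the equivalence to show that forks exist exactly when $M$ has distinct $\mathcal L$-equivalent idempotents.

Suppose that $e\ne e'$ are idempotents with $ee'=e$ and $e'e=e'$. Choose $r$ with $re\ne re'$. Both idempotents fix both of these states, which gives a fork.

Conversely, given a fork, choose $c$ in the minimal ideal of the semigroup generated by $\eta(u)$ and $\eta(v)$. The idempotent powers of $\eta(u)c$ and $\eta(v)c$ are left multiples of $c$ in that ideal, so both are $\mathcal L$-equivalent to $c$. They map $r$ to $p$ and to $q$ respectively, so they are distinct.

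For the algorithm, first minimize the automaton. Each component $C$ needs at most $|C|$ rounds of refinement, and each round solves a linear system of polynomial size with bounded integer coefficients. A fork exists exactly when, for some $r$ and $p\ne q$, both $(p,p,q)$ and $(q,p,q)$ are reachable from $(r,p,q)$ in the threefold product automaton. □

Some examples show where the boundary lies.

- Piecewise-testable languages pass the test, since all components in both directions are single states.
- The language of well-nested strings of depth at most $k$ over one pair of brackets passes, since height is a potential in both directions. These languages have unbounded dot-depth [4]. The first of them, $(ab)^*$, is already not piecewise testable.
- Every language that passes is star-free. Indeed, $f(ux^nt)$ is a polynomial in $n$, so its sign is eventually constant.
- The language $a\{a,b\}^*$ is resolvable but has a fork.
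- The star-free language $(aab+bba)^*$ is not resolvable. The increments of a potential of $\sim_0$ satisfy $2c_a+c_b=c_a+2c_b=0$, so every such potential is constant.

## 7 Conclusion

One decidable class answers three questions about regular languages: which are separable by subsequence counts, which have polynomial margin under polynomial kernels when padded, and which have polynomial margin under a single rational kernel for all lexicons. In the last two settings, neither position-dependent weights nor a different transducer improves on plain counting.

Several questions remain. The induction in Theorem 1 gives no useful bound on the order in terms of the number of states, so our learning guarantees are polynomial only for each fixed target. We have not classified the languages that become separable when exponentially small margins are allowed. Nor have we classified those separated by the gap-penalized kernel over a fixed alphabet without padding.

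## References

[1] A. Ambainis, A. Ķikusts, and M. Valdats. On the class of languages recognizable by 1-way quantum finite automata. In *STACS*, 2001.

[2] P. Bartlett and J. Shawe-Taylor. Generalization performance of support vector machines and other pattern classifiers. In *Advances in Kernel Methods*. MIT Press, 1999.

[3] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4, 1994.

[4] J. Brzozowski and R. Knast. The dot-depth hierarchy of star-free languages is infinite. *Journal of Computer and System Sciences*, 16, 1978.

[5] N. Cancedda, E. Gaussier, C. Goutte, and J.-M. Renders. Word-sequence kernels. *Journal of Machine Learning Research*, 3, 2003.

[6] A. Clark, C. Costa Florêncio, and C. Watkins. Languages as hyperplanes: grammatical inference with string kernels. *Machine Learning*, 82, 2011.

[7] C. Cortes, P. Haffner, and M. Mohri. Rational kernels: theory and algorithms. *Journal of Machine Learning Research*, 5, 2004.

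[8] C. Cortes, L. Kontorovich, and M. Mohri. Learning languages with rational kernels. In *COLT*, 2007.

[9] S. Eilenberg. *Automata, Languages, and Machines*, volume B. Academic Press, 1976.

[10] K. Hayashi and H. Kamigaito. From formal language theory to statistical learning: finite observability of subregular languages. arXiv:2509.22598, 2025.

[11] L. Kontorovich, C. Cortes, and M. Mohri. Kernel methods for learning languages. *Theoretical Computer Science*, 405, 2008.

[12] L. Kontorovich and B. Nadler. Universal kernel-based learning with applications to regular languages. *Journal of Machine Learning Research*, 10, 2009.

[13] H. Lodhi, C. Saunders, J. Shawe-Taylor, N. Cristianini, and C. Watkins. Text classification using string kernels. *Journal of Machine Learning Research*, 2, 2002.

[14] M. Lothaire. *Combinatorics on Words*. Addison-Wesley, 1983.

[15] S. Margolis, M. Sapir, and P. Weil. Closed subgroups in pro-V topologies and the extension problem for inverse automata. *International Journal of Algebra and Computation*, 11, 2001.

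[16] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[17] J.-É. Pin. *Varieties of Formal Languages*. Plenum, 1986.

[18] A. Salomaa and S. Yu. Subword conditions and subword histories. *Information and Computation*, 204, 2006.

[19] I. Simon. Piecewise testable events. In *Automata Theory and Formal Languages*, 1975.

[20] H. Tverberg. A generalization of Radon's theorem. *Journal of the London Mathematical Society*, 41, 1966.

[21] A. Yang, B. Veseli, C. Barloy, M. Cadilhac, A. Krebs, C. Paperman, H. Straubing, and M. Hahn. Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433, 2026.
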